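# Spatially Varying Anisotropy for Correlation Functions That Are Valid Only in a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paciorek and Schervish gave a closed formula that combines an isotropic correlation function with a field of kernel matrices. They proved it valid when the correlation function is positive definite in every dimension, a hypothesis that excludes compact support and negative correlations. We determine when the same formula remains valid without that hypothesis, for slowly varying kernel matrices.

We work in a fixed dimension $p\ge2$, with correlation functions whose spectral density has a regular power-law tail of order $|\omega|^{-2m}$. Sufficiently mild singularities at positive distances are allowed. Suppose such a function is not valid in every dimension. Then the formula is positive definite for all fields that vary slowly enough in a Hölder norm of non-integer order $\alpha$ if and only if the spectral density has no zero and $\alpha>m$. A bound on the ratio of the eigenvalues of the field is assumed unless the support is compact. In the plane this gives nonstationary spherical, Wendland and damped cosine models, each with its exact smoothness threshold. The permitted rate of variation is not computed explicitly.

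**Keywords:** compact support; hole effect; kernel convolution; local anisotropy; positive definiteness

## 1 Introduction

Many spatial processes have a correlation range and orientation that change across the domain. One way to model this is to attach a positive definite *kernel matrix* $\Sigma(x)$ to each location. Building on Higdon, Swall, and Kern (1999), Paciorek and Schervish (2006) showed that an isotropic correlation function $R$ then has the nonstationary version

$$R^{NS}(x,y)=\Delta\big(\Sigma(x),\Sigma(y)\big)\,R\big(\sqrt{Q(x,y)}\big),\tag{1}$$

where

$$\Delta(A,B)=|A|^{\frac14}|B|^{\frac14}\left|\frac{A+B}{2}\right|^{-\frac12},\qquad Q(x,y)=(x-y)^T\left(\frac{\Sigma(x)+\Sigma(y)}{2}\right)^{-1}(x-y).$$

Their Theorem 1 says that (1) is positive definite for every $\Sigma(\cdot)$, provided $R$ is positive definite in every dimension.

The theorem has been extended in several directions. Stein (2005) lets the smoothness vary in space. Porcu, Mateu, and Christakos (2009) and Schlather (2010) place the formula in larger families, Kleiber and Nychka (2012) give a multivariate version, and Alegría (2026) gives an analogue on linear networks. All of these rest on mixtures of Gaussian kernels, and so do not cover compactly supported $R$.

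Compact support is valuable because it gives sparse covariance matrices. Nonstationary models with this property have been built from other formulas (Mateu, Fernández-Avilés, and Montero 2013; Kleiber and Porcu 2015; Liang and Marcotte 2016; Risser et al. 2024). Noack et al. (2025, Section 4.2) insert a Wendland function directly into (1) and appeal to the theorem of Paciorek and Schervish, although Wendland functions do not satisfy its hypothesis. We know of no earlier result that says when such a model is valid.

In this paper we keep (1) unchanged and remove the requirement of validity in every dimension. For a class of correlation functions of finite smoothness, we replace it by slow variation of $\Sigma(\cdot)$, and we find exactly which Hölder norms can be used to measure that variation (Section 2). We apply the results to familiar models (Section 3) and describe the cases that remain open (Section 4). The proofs are in the appendices.

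## 2 A wider class of nonstationary covariance functions

Throughout, $p\ge2$. A correlation function is a continuous $R$ on $[0,\infty)$ such that $R(0)=1$ and $R(|x-y|)$ is positive definite on $\mathbb R^p$. Positive definite means that all the associated quadratic forms are nonnegative. We write $\hat R$ for the Fourier transform of $h\mapsto R(|h|)$ on $\mathbb R^p$ and call it the spectral density. We put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and $B_r$ is the ball of radius $r$ about the origin.

### 2.1 Review of isotropic correlation functions

Let $\Phi_\infty$ be the class of correlation functions that are positive definite in every dimension. By Schoenberg (1938), these are the scale mixtures of $\exp(-\tau^2)$, so they are strictly positive. We work instead with the following class.

**Definition 1.** A correlation function is *regular of order* $m>p/2$ if $R=R_0+R_1$, where:

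1. $\hat R_0$ is smooth, $|\partial^\gamma\hat R_0(\omega)|\le C_\gamma\langle\omega\rangle^{-2m-|\gamma|}$ for all $\gamma$, and $\liminf_{|\omega|\to\infty}|\omega|^{2m}|\hat R_0(\omega)|>0$;
2. $R_1$ is a finite, possibly empty, sum of *edge terms* $b(\tau^2)(q-\tau^2)_+^\beta$, with $q>0$, $b\in C_c^\infty(0,\infty)$ and $\beta>2m-(p+1)/2$.

The Matérn function with smoothness $\nu$ is regular of order $\nu+p/2$. Edge terms allow singularities at positive distances, such as the end of the support.

The transform of $(q-|h|^2)_+^\beta$ is a Bessel function of size $O(\langle\omega\rangle^{-\beta-(p+1)/2})$, and multiplication by $b(|h|^2)$ preserves this bound. A regular $R$ therefore has a continuous spectral density of exact order $|\omega|^{-2m}$ at infinity. By the first condition, $R_0(|h|)$ is smooth for $h\ne0$, and it and its derivatives decay faster than any power.

### 2.2 From arbitrary to slowly varying kernel matrices

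Formula (1) is unchanged by an affine change of coordinates if the kernel matrices are transformed along with the locations. It is therefore natural to measure variation in local units. In the coordinates *normalized at* $z$, the field is

$$\Sigma^z(x)=\Sigma(z)^{-1/2}\,\Sigma\big(z+\Sigma(z)^{1/2}x\big)\,\Sigma(z)^{-1/2}.$$

For non-integer $\alpha>0$, let $C^\alpha$ be the usual Hölder space, with derivatives measured in Euclidean norms.

**Definition 2.** The field $\Sigma(\cdot)$ is $(\alpha,\epsilon)$-*slowly varying* if $\|\Sigma^z-I\|_{C^\alpha(B_1)}\le\epsilon$ for every $z\in\mathbb R^p$. Its *spread* is the supremum of all its eigenvalues divided by their infimum.

Slow variation is an affine invariant condition on the change over one correlation length. It allows arbitrarily large changes of range, eccentricity and orientation across the domain.

### 2.3 Generalizing beyond Gaussian mixtures

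Our main result is proved in Appendix 2.

**Theorem 1.** *Let $R$ be regular of order $m$ on $\mathbb R^p$, with $\hat R(\omega)>0$ for all $\omega$. Let $\alpha>m$ be a non-integer.*

*(a) If $R$ has compact support, there is an $\epsilon>0$, depending only on $R$, $p$ and $\alpha$, such that $R^{NS}$ is strictly positive definite on $\mathbb R^p$ for every $(\alpha,\epsilon)$-slowly varying field.*

*(b) Without compact support, the same holds for fields of spread at most $\kappa$, with $\epsilon$ depending also on $\kappa$.*

Neither the positivity of $\hat R$ nor the inequality $\alpha>m$ can be dropped. The next theorem, proved in Appendix 3, shows this without assuming regularity.

**Theorem 2.** *Let $R$ be a correlation function on $\mathbb R^p$ and $\alpha>0$ a non-integer. Suppose that one of the following holds.*

*(a) $R\notin\Phi_\infty$, and $R$ has a spectral density with $\hat R(\omega)\le C\langle\omega\rangle^{-2m}$, where $m>p/2$ and $m\ge\alpha$.*

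*(b) $|R(\tau)|\le C(1+\tau)^{-p-1}$, and $\hat R(\omega_0)=0<\hat R(\omega_1)$ for some $|\omega_0|<|\omega_1|$.*

*Then for every $\epsilon>0$ there is a $C^\infty$ field with $\|\Sigma-I\|_{C^\alpha(\mathbb R^p)}<\epsilon$ for which $R^{NS}$ is not positive definite.*

When $\epsilon$ is small, such a field is $(\alpha,C\epsilon)$-slowly varying and has spread close to one. Combining the two theorems with that of Paciorek and Schervish gives a complete answer for regular functions.

**Corollary 1.** *Let $R$ be regular of order $m$, let $\alpha>0$ be a non-integer, and let $\kappa>1$. The following are equivalent.*

1. *For some $\epsilon>0$, $R^{NS}$ is positive definite for every $(\alpha,\epsilon)$-slowly varying field of spread at most $\kappa$.*
2. *Either $R\in\Phi_\infty$, or else $\hat R$ has no zero and $\alpha>m$.*

Any sufficiently smooth pattern of anisotropy becomes admissible once the overall range is short enough.

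**Corollary 2.** *Let $R$ and $\alpha$ be as in Theorem 1. Let $\Sigma\in C^\alpha(\mathbb R^p)$ have eigenvalues bounded away from zero. Then (1), with $\rho^2\Sigma$ in place of $\Sigma$, is positive definite for all sufficiently small $\rho>0$.*

Indeed, $(\rho^2\Sigma)^z(x)=\Sigma^z(\rho x)$ and $\alpha>1$. The field $\rho^2\Sigma$ is therefore $(\alpha,C\rho)$-slowly varying, and its spread does not depend on $\rho$.

The threshold can be understood as follows. A regular stationary model assigns variance of order $N^{-2m}$ to a contrast oscillating at frequency $N$. A ripple in the kernel matrices at the same frequency can have amplitude $\epsilon N^{-\alpha}$, and it couples that contrast to the low frequencies. When $\alpha>m$ the stationary variance absorbs the coupling. When $\alpha\le m$ it does not, and validity forces the spectral density to be completely monotone in $|\omega|^2$.

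Theorem 1 is an inequality of the type of Gårding (1953), proved by freezing coefficients. Osborne and Teckentrup (2023) use Sobolev norms to study nonstationary kernels already known to be valid. For the space-time class of Gneiting, Zastavnyi and Porcu (2011) showed that complete monotonicity is necessary. Theorem 2(a) reaches a conclusion of that kind from small perturbations alone.

## 3 Illustration

Two observations make the hypotheses easy to check for a compactly supported $R$.

First, suppose that near zero $R$ is a polynomial whose lowest odd-degree term has degree $2k+1$. Suppose also that $R$ is smooth on $(0,\infty)$ except at finitely many points $\tau_j$, near which it is a smooth function plus a smooth multiple of $(\tau_j-\tau)_+^{\beta_j}$. Removing edge terms leaves $\psi_0(h)+|h|^{2k+1}\psi_1(h)$, with $\psi_0,\psi_1\in C_c^\infty$ and $\psi_1(0)\ne0$. Away from the origin, the transform of $|h|^{2k+1}$ is a nonzero multiple of $|\omega|^{-p-2k-1}$. Hence $R$ is regular of order

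$$m=k+\frac{p+1}{2},\qquad\text{provided every }\ \beta_j>2k+\frac{p+1}2 .$$

Second, if $R$ is also positive definite on $\mathbb R^{p+1}$, then $\hat R>0$. This is because $\hat R$ integrates the $(p+1)$-dimensional spectral density along a line. That density is nonnegative, radial, analytic and not identically zero, so it cannot vanish on a whole line.

The spherical function is positive definite on $\mathbb R^3$. So are the next two functions in Table 1, and the last is positive definite on $\mathbb R^5$ (Wendland 1995).

**Table 1.** Formula (1) is valid for all sufficiently slowly varying fields exactly when the non-integer $\alpha$ is in the stated range.

| Model | $R(\tau)$ | $p$ | Range |
|---|---|---|---|
| Spherical | $(1-\tau)_+^2(1+\tau/2)$ | 2 | $\alpha>3/2$ |
| Wendland | $(1-\tau)_+^4(1+4\tau)$ | 2 | $\alpha>5/2$ |
| Wendland | $(1-\tau)_+^6(1+6\tau+35\tau^2/3)$ | 2 | $\alpha>7/2$ |
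| Wendland | $(1-\tau)_+^5(1+5\tau)$ | 3 | $\alpha>3$ |

The dimension matters. On $\mathbb R^3$, the spectral density of the spherical model is proportional to the squared transform of the indicator of a ball, and so has zeros. By Theorem 2(b), no $\alpha$ suffices there.

For a hole effect, take $R(\tau)=e^{-\tau}\cos(b\tau)$ in the plane, with $0<b\le1$. Writing $c=1+ib$, we have

$$\hat R(\omega)=2\pi\,\mathrm{Re}\{c\,(c^2+|\omega|^2)^{-3/2}\},$$

so $R$ is regular of order $3/2$. The argument of the expression in braces lies in $[-2\arg c,\arg c)$. For $b<1$ the density is therefore positive, and for fields of bounded spread the exact condition is $\alpha>3/2$. For $b=1$ we have $\hat R(0)=0$, and no $\alpha$ suffices.

## 4 Discussion

We have shown that the formula of Paciorek and Schervish extends to regular correlation functions with positive spectral density in a single dimension $p\ge2$. The price is slow variation of the kernel matrices in a Hölder norm of order greater than $m$, and Theorem 2 shows that this order cannot be lowered. In particular, a Wendland function cannot be used in (1) with unrestricted kernel matrices.

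### 4.1 Limitations

We have not computed a usable value of $\epsilon$, so Theorem 1 does not by itself certify a particular fitted model.

Edge terms with $\beta=2m-(p+1)/2$ are not covered by Theorem 1. This borderline case includes $(1-\tau)_+^4(1+4\tau)$ on $\mathbb R^3$, for which we prove only the necessity of $\alpha>3$. We have also not treated $p=1$, or the classical $C^m$ norm when $m$ is an integer.

### 4.2 Extensions

The proof of Theorem 1 uses only that $\Delta$ is smooth, symmetric, affine invariant and equal to one on the diagonal. Theorem 1 therefore also holds with $\Delta\equiv1$. Under its hypotheses, $R(\sqrt Q)$ is itself a valid correlation function, with no determinant factor.

## 5 Appendix 1: Two estimates for kernels

In Appendices 1 and 2, $\alpha>m>p/2\ge1$. For $N\ge1$ put

$$\|u\|_{-m,N}^2=(2\pi)^{-p}\int\langle\omega/N\rangle^{-2m}|\hat u(\omega)|^2d\omega,\qquad K[u,v]=\iint K(x,y)u(x)v(y)\,dx\,dy .$$

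Let $\|K\|_{m,N}$ be the supremum of $|K[u,v]|$ over continuous, compactly supported $u,v$ of norm at most one. We omit $N$ when $N=1$, so that $\|u\|_{-m}$ is the norm of the Sobolev space $H^{-m}$. We write $\|K\|_0$ for the operator norm on $L^2$. Directly from the definitions,

$$\|K\|_m\le N^{2m}\|K\|_{m,N},\qquad \|G(x-y)\|_m\le\sup_\omega\langle\omega\rangle^{2m}|\hat G(\omega)|.\tag{2}$$

Every $u$ can be written as $\sum_{|\gamma|\le\lceil m\rceil}N^{-|\gamma|}\partial^\gamma u_\gamma$ with $\|u_\gamma\|_{L^2}\le C\|u\|_{-m,N}$. For smooth, compactly supported $K$ this gives

$$\|K\|_{m,N}\le C\max_{|\gamma|,|\gamma'|\le\lceil m\rceil}N^{-|\gamma|-|\gamma'|}\|\partial_x^\gamma\partial_y^{\gamma'}K\|_0 .\tag{3}$$

We also use the standard fact that, for $\alpha>m$, multiplication by $f\in C^\alpha(\mathbb R^p)$ has norm at most $C\|f\|_{C^\alpha}$ on $H^{m}$ and on $H^{-m}$ (Triebel 1983, Section 2.8.2). After a dilation, this reads

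$$\|fu\|_{-m,N}\le C\|f(\cdot/N)\|_{C^\alpha}\|u\|_{-m,N}.\tag{4}$$

The first lemma is the familiar device of separating variables by Fourier expansion (Coifman and Meyer 1978).

**Lemma 1.** *Let $O\subset\mathbb R^d$ be open and $\mathcal C\subset O$ compact. Let $K(x,y;\xi,\zeta)$ be a family of kernels, smooth in $(\xi,\zeta)\in O\times O$, whose parameter derivatives are locally bounded functions. Suppose that $\|\partial^\gamma_{\xi,\zeta}K\|\le C_\gamma M$ for all $\gamma$. Let $X,Y$ take values in $\mathcal C$. Then*

$$\|K(x,y;X(x),Y(y))\|\le CM$$

*in each of the following cases:*

1. *$\|\cdot\|=\|\cdot\|_0$, in any dimension, and $X,Y$ are measurable;*
2. *$\|\cdot\|=\|\cdot\|_{m,N}$, and $X(\cdot/N),Y(\cdot/N)$ lie in a fixed bounded subset of $C^\alpha$.*

*The constant does not depend on $N$. In the second case, the resulting kernel is a Lipschitz function of $X(\cdot/N)$ and $Y(\cdot/N)$ in the $C^\alpha$ norm.*

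**Proof.** Multiply by a smooth cutoff supported in $O\times O$ and equal to one on $\mathcal C\times\mathcal C$. Fourier inversion in $(\xi,\zeta)$ gives

$$K(x,y;X(x),Y(y))=\iint K_{a,b}(x,y)\,e^{ia^TX(x)}e^{ib^TY(y)}\,da\,db,$$

where $\|K_{a,b}\|\le C_JM(1+|a|+|b|)^{-J}$ for every $J$. In the first case the exponentials are unitary multipliers. In the second, by (4), their multiplier norms grow at most polynomially in $a$ and $b$. So do their Lipschitz constants as functions of $X$ and $Y$. Taking $J$ large proves the lemma. Q.E.D.

The same argument shows that, for smooth $\phi(x,y)$ supported in a fixed compact set and some fixed $J$,

$$\|\phi K\|_m\le C\|\phi\|_{C^J}\|K\|_m .\tag{5}$$

The second lemma is a version of the $L^2$ estimate of Hörmander (1973). It allows a phase with little more than one derivative in each variable, at the cost of an arbitrarily small power of $N$.

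**Lemma 2.** *Let $\theta$ be a smooth real function on $\mathbb R^d\times\mathbb R^d$ and let $U,V\subset\mathbb R^n$ be cubes. Let $0<\eta<1$, and let $X,Y:\mathbb R^n\to\mathbb R^d$ have $C^{1+\eta}$ norms at most $A$. Put $\Theta(x,y)=\theta(X(x),Y(y))$, and suppose that $|\det\partial_x\partial_y\Theta|\ge1/A$ on $U\times V$. Then for every $\delta>0$ and $N\ge1$,*

$$\|1_U(x)e^{iN\Theta(x,y)}1_V(y)\|_0\le CN^{-n/2+\delta},$$

*where $C$ depends only on $\theta,U,V,A,\eta$ and $\delta$.*

**Proof.** We may assume that $N$ is large and $\delta<1$. The mixed Hessian is uniformly Hölder continuous. After subdividing into a bounded number of cubes, we may therefore assume that it lies within $\frac14\|H^{-1}\|^{-1}$ of a fixed matrix $H$ on $U\times V^*$. Here $V^*$ is the double of $V$, and $\|H^{-1}\|\le C$. Take a real $\psi\in C_c^\infty(V^*)$ equal to one on $V$, and let $T$ have kernel $e^{iN\Theta}\psi(y)$.

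Let $U'\subset U$ be a cube with centre $x_*$ and side $r$, and suppose that $\Lambda=Nr\ge N^\delta$. We show that $U'$ can be replaced by a much smaller cube.

Let $\tilde Y$ be the convolution of $Y$ with an even mollifier at scale $\ell=\Lambda^{-1/(1+\eta)}$. Then

$$|Y-\tilde Y|\le C/\Lambda,\qquad|\nabla Y-\nabla\tilde Y|\le C\ell^\eta,\qquad|\partial^\gamma\tilde Y|\le C_\gamma\ell^{1-|\gamma|}\quad(|\gamma|\ge1).$$

Define $\tilde\Theta$ and $\tilde T$ with $\tilde Y$ in place of $Y$, and put $X_*=X(x_*)$. Up to a function of $y$ alone, $N(\Theta-\tilde\Theta)$ equals

$$\Big(\frac{X-X_*}{r}\Big)^T\left[\int_0^1\!\!\int_0^1\theta_{XY}\big(X_*+s(X-X_*),\,\tilde Y+s'(Y-\tilde Y)\big)\,ds\,ds'\right]\Lambda(Y-\tilde Y).$$

For $x\in U'$, this is a fixed smooth function of bounded quantities, each depending on $x$ alone or on $y$ alone. By Lemma 1, $\|1_{U''}T\|_0$ and $\|1_{U''}\tilde T\|_0$ are comparable, uniformly over $U''\subset U'$.

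The kernel of $\tilde T\tilde T^*$ is

$$\int e^{iN|x-x'|\phi(y)}\psi(y)^2dy,\qquad\phi(y)=\frac{\tilde\Theta(x,y)-\tilde\Theta(x',y)}{|x-x'|}.$$

For large $N$, the mixed Hessian of $\tilde\Theta$ is within $\frac12\|H^{-1}\|^{-1}$ of $H$, so $|\nabla\phi|\ge c>0$. Also $|\partial^\gamma\phi|\le C_\gamma\ell^{1-|\gamma|}$ for $|\gamma|\ge1$. Repeated integration by parts bounds the kernel by $C_J(N|x-x'|\ell)^{-J}$.

Put $\eta'=\eta/(2+2\eta)$ and $r'=r\Lambda^{-\eta'}$. Then $Nr'\ell=\Lambda^{\eta'}\ge N^{\delta\eta'}$, so the kernel is $O(N^{-n})$ when $|x-x'|\ge r'$. Divide $U'$ into congruent cubes $U''$ of side between $r'$ and $2r'$. Apply the kernel bound to pairs of cubes that do not touch, and the Cauchy–Schwarz inequality to pairs that do. Returning from $\tilde T$ to $T$, we obtain

$$\|1_{U'}T\|_0^2\le C\max_{U''}\|1_{U''}T\|_0^2+CN^{-n}.$$

Each application reduces the side by a factor of at least $N^{\delta\eta'}/2$. After a number of steps bounded in terms of $\delta$ and $\eta$, the side is below $N^{\delta-1}$. For such a cube, the Hilbert–Schmidt bound gives $\|1_{U''}T\|_0^2\le CN^{-n+n\delta}$. Since $\delta$ is arbitrary, the lemma follows. Q.E.D.

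## 6 Appendix 2: Proof of Theorem 1

For a function $f$ of location, write $\bar f=\{f(x)+f(y)\}/2$. For any radial function $P$, let $P^{NS}$ denote (1) with $P$ in place of $R$. We first show that $R^{NS}$ depends continuously on the field.

**Lemma 3.** *Let $R$ be regular of order $m$ and let $\psi\in C_c^\infty(\mathbb R^p)$. As $\|\Sigma-I\|_{C^\alpha(\mathbb R^p)}\to0$,*

$$\big\|\psi(x)\psi(y)\{R^{NS}(x,y)-R(|x-y|)\}\big\|_m\to0 .$$

**Proof.** Suppose that $\hat P$ satisfies the derivative bounds in Definition 1. With $S=(A+B)/2$, the transform of $\Delta(A,B)P(|S^{-1/2}h|)$ is

$$\Delta(A,B)\,|S|^{1/2}\,\hat P(S^{1/2}\omega).\tag{6}$$

All its derivatives in $(A,B)$ are $O(\langle\omega\rangle^{-2m})$, locally uniformly. By (2) and Lemma 1, the conclusion holds for $P$. This covers $R_0$ and every $P$ for which $P(|h|)$ is a Schwartz function.

An edge term has the form $f(q-\tau^2)$ with $f(s)=b(q-s)s_+^\beta$, and $|\hat f^{(j)}(t)|\le C_j\langle t\rangle^{-\beta-1-j}$. A dyadic partition of unity in $t$ gives a uniformly convergent series $f=f_1+f_2+f_4+\cdots$ of Schwartz functions. For $N\ge2$,

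$$f_N(s)=N^{-\beta}\int e^{iNts}a_N(t)\,dt,$$

where the $a_N$ are supported in $\frac12\le|t|\le2$ and bounded in $C^\infty$. The conclusion holds for each term of the series. It therefore suffices to prove that, for every $\delta>0$ and uniformly for $\Sigma$ in a fixed $C^\alpha$ neighbourhood of $I$,

$$\big\|\psi(x)\psi(y)\,\Delta\, f_N(q-Q)\big\|_m\le C_\delta N^{2m-\beta-(p+1)/2+\delta}.\tag{7}$$

Indeed, the exponent is negative for small $\delta$, so the tails of the series are uniformly small.

*An $L^2$ bound.* Let $U$ be a cube containing the support of $\psi$, and fix $0<\eta<\min(1,\alpha-1)$. Let $S(\cdot)$ be a field close to $I$ in $C^{1+\eta}$, with quadratic form $Q_S$. Let $Z$ be a bounded measurable vector function, and let $A$ be a smooth function that vanishes unless its last argument satisfies $\frac12\le|t|\le2$. We claim that

$$\Big\|1_U(x)1_U(y)\int e^{iNt(q-Q_S)}A(Z(x),Z(y),t)\,dt\Big\|_0\le CN^{-(p+1)/2+\delta}.\tag{8}$$

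As in Stein (1993, Chapter XI), introduce extra variables $x_0\in[1,2]$ and $\frac14\le|y_0|\le2$. Consider the kernel

$$e^{iN\Theta}\,x_0\,A(Z(x),Z(y),x_0y_0),\qquad\Theta=x_0y_0\{q-Q_S(x,y)\}.$$

Apply it to a function of $y$ alone. The substitution $t=x_0y_0$ shows that the result is independent of $x_0$ and equals the operator in (8) applied to that function. It is thus enough to bound the enlarged operator.

When $S\equiv I$, the mixed Hessian of $\Theta$ in $(x_0,x)$ and $(y_0,y)$ has determinant

$$(2x_0y_0)^p\,(q+|x-y|^2),$$

which is bounded away from zero. The mixed Hessian involves only $S$ and its first derivatives, so the same is true for $S$ near $I$. Moreover, $\Theta$ is a smooth function of $(x_0,x,S(x))$ and $(y_0,y,S(y))$. Lemma 2 with $n=p+1$ bounds the kernel $e^{iN\Theta}$, and Lemma 1 inserts the amplitude. This proves (8).

*The Sobolev bound.* Let $S$ be the mollification of $\Sigma$ at scale $1/N$, and put $E=N(\Sigma-S)$. Since $\alpha>1$, we have $|\partial^\gamma S|\le C_\gamma N^{|\gamma|-1}$ for $|\gamma|\ge1$, and $E(\cdot/N)$ is bounded in $C^\alpha$. The field $S$ is close to $I$ in $C^{1+\eta}$, uniformly in $N$.

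For smooth $a$ supported in $\frac12\le|t|\le2$, put

$$K_a=\psi(x)\psi(y)\int e^{iNt(q-Q_S)}a(t)\,dt.$$

Each scaled derivative $N^{-|\gamma|-|\gamma'|}\partial_x^\gamma\partial_y^{\gamma'}K_a$ has the form in (8). Here $Z$ lists $1/N$, the location, $S$, and finitely many of the bounded functions $N^{1-|\sigma|}\partial^\sigma S$. By (3),

$$\|K_a\|_{m,N}\le CN^{-(p+1)/2+\delta},$$

uniformly for $a$ in bounded subsets of $C^\infty$.

Finally,

$$N(Q_S-Q)=(x-y)^T\bar\Sigma^{-1}\bar E\,\bar S^{-1}(x-y).$$

On the support of $\psi(x)\psi(y)$, this is a fixed smooth function $\Psi(X(x),X(y))$. Here $X$ lists $\Sigma$, $S$, $E$ and the location, the last cut off smoothly outside that support. The function $X(\cdot/N)$ is bounded in $C^\alpha$. Apply Lemma 1 to the family $K_a$ with

$$a(t)=\Delta(\xi,\zeta)\,e^{it\Psi(\xi,\zeta)}a_N(t),$$

where $\Delta$ acts on the $\Sigma$ components of $\xi$ and $\zeta$. This bounds the kernel in (7) by $CN^{-\beta-(p+1)/2+\delta}$ in the norm $\|\cdot\|_{m,N}$. Now (2) gives (7). Q.E.D.

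**Proof of Theorem 1(a).** Let $R$ vanish beyond distance $D$, and choose $c_0>0$ with $\hat R\ge c_0\langle\omega\rangle^{-2m}$. We need two consequences of slow variation.

First, for fixed $r$ and small $\epsilon$,

$$\sup_z\|\Sigma^z-I\|_{C^\alpha(B_r)}\le C_r\epsilon .\tag{9}$$

To see this, note that $\Sigma^z$ is itself slowly varying. Any point of $B_r$ is reached from the origin in a bounded number of steps of length at most $\frac12$, and each step changes the matrix by a factor $1+O(\epsilon)$.

Second, for small $\epsilon$,

$$Q(x,y)\le D^2\quad\Longrightarrow\quad|\Sigma(x)^{-1/2}(y-x)|\le2D.\tag{10}$$

Indeed, the point $z=x+\Sigma(x)\{\Sigma(x)+\Sigma(y)\}^{-1}(y-x)$ satisfies

$$|\Sigma(x)^{-1/2}(z-x)|^2+|\Sigma(y)^{-1/2}(z-y)|^2=Q/2 .$$

By (9), both $\Sigma(x)$ and $\Sigma(y)$ are within a factor $1+O(\epsilon)$ of $\Sigma(z)$, and (10) follows.

*Choice of scale.* Fix a radial $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi^2=1$. Put $w_0=\chi*\chi$, so that $w_0(0)=1$. Fix an even $\varphi\in C_c^\infty(B_{3D})$ equal to one on $B_{2D}$. For large $L$, we have $w_0(h/L)\ge\frac12$ on $B_{3D}$, and we put

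$$v_L(h)=\frac{\varphi(h)}{w_0(h/L)},\qquad G_L(h)=R(|h|)\,v_L(h).$$

As $L\to\infty$, $v_L\to\varphi$ in $C_c^\infty$. Since $R\varphi=R$,

$$\hat G_L-\hat R=(2\pi)^{-p}\,\hat R*(\hat v_L-\hat\varphi).$$

The inequality $\langle\omega-\omega'\rangle^{-2m}\le2^m\langle\omega\rangle^{-2m}\langle\omega'\rangle^{2m}$ shows that this is $o(1)\langle\omega\rangle^{-2m}$, uniformly in $\omega$. Fix $L\ge\max(1,3D)$ so large that

$$\hat G_L(\omega)\ge\tfrac34c_0\langle\omega\rangle^{-2m}.\tag{11}$$

*Localization.* We use cutoffs adapted to the field, as for slowly varying metrics (Hörmander 1983, Section 1.4). Put

$$\chi_z(x)=L^{-p/2}|\Sigma(z)|^{-1/4}\chi\big(\Sigma(z)^{-1/2}(x-z)/L\big),\qquad w(x,y)=\int\chi_z(x)\chi_z(y)\,dz .$$

Like $R^{NS}$, the function $w$ is affine invariant. Work in the coordinates normalized at any point, and let $x\in B_{2L}$. If $\chi_z(x)\ne0$, then (9) shows that $\Sigma(z)$ is close to $\Sigma(x)$, and hence to $I$, so $z$ lies in a fixed ball. It follows that, as $\epsilon\to0$,

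$$w(x,y)\to w_0\big((x-y)/L\big)\quad\text{with all derivatives on }B_{2L}\times B_{2L}.\tag{12}$$

The convergence is uniform over fields and base points. By (10) and (12), $w\ge\frac14$ wherever $R^{NS}\ne0$. Define $R^{NS}/w$ to be zero elsewhere. For real $u\in C_c^\infty$ we then have the exact identity

$$R^{NS}[u,u]=\int(R^{NS}/w)[\chi_zu,\chi_zu]\,dz .\tag{13}$$

Fix $z$ and pass to the coordinates normalized there. The test function $\chi_zu$ becomes

$$u_z(x)=|\Sigma(z)|^{1/2}(\chi_zu)\big(z+\Sigma(z)^{1/2}x\big),$$

which is supported in $B_L$. Take $\psi\in C_c^\infty(B_{2L})$ equal to one on $B_L$. On $B_L\times B_L$,

$$\frac{R^{NS}}{w}=\Big\{\psi(x)\psi(y)R^{NS}\Big\}\Big\{\psi(x)\psi(y)\frac{\varphi(x-y)}{w(x,y)}\Big\}.$$

Cutting off $\Sigma^z-I$ smoothly outside $B_{2L}$ does not change the first factor. By (9) and Lemma 3, that factor tends to $\psi(x)\psi(y)R(|x-y|)$ in $\|\cdot\|_m$ as $\epsilon\to0$. By (12), the second factor tends to $\psi(x)\psi(y)v_L(x-y)$ in $C_c^\infty$.

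Hence (5) shows that, for small $\epsilon$, the integrand in (13) differs from $G_L(x-y)[u_z,u_z]$ by at most $\frac14c_0\|u_z\|_{-m}^2$. With (11), this gives

$$R^{NS}[u,u]\ge\frac{c_0}{2}\int\|u_z\|_{-m}^2\,dz .\tag{14}$$

Let $u$ run through mollifications of $\sum_ia_i\delta_{x_i}$, where the $x_i$ are distinct and the $a_i$ are not all zero. These converge in $H^{-m}$ because $m>p/2$. By Fatou's lemma, (14) gives $\sum_{i,j}a_ia_jR^{NS}(x_i,x_j)>0$. Q.E.D.

**Proof of Theorem 1(b).** After a dilation, the eigenvalues of the field lie in $[1,\kappa]$. For $\epsilon\le1$, the field then lies in a fixed bounded subset of $C^\alpha(\mathbb R^p)$. Choose $c_0$ as before.

Write $R=R'+P$, where $R'(\tau)=R(\tau)\varphi_0(\tau/D)$ and $\varphi_0$ is a smooth cutoff equal to one on $[0,\frac12]$ and zero beyond $1$. As $D\to\infty$, $P(|h|)$ tends to zero in the Schwartz space. By (6) and Lemma 1, $\|P^{NS}\|_m\to0$ uniformly over these fields. For large $D$, the function $R'$ is regular of order $m$ and has spectral density at least $\frac12c_0\langle\omega\rangle^{-2m}$.

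Apply (14) to $R'$. The changes of coordinates are bounded in terms of $\kappa$, so for $\epsilon$ small in terms of $D$,

$$R'^{NS}[u,u]\ge c_1\int\|\chi_zu\|_{-m}^2dz,$$

where $c_1>0$ does not depend on $D$ or $L$.

For $L\ge1$ we have $\sup_x\int|\partial^\gamma\chi_z(x)|^2dz\le C_{\gamma,\kappa}$. Leibniz's rule for integer orders, followed by interpolation, gives

$$\int\|\chi_zv\|_{H^m}^2dz\le C\|v\|_{H^m}^2,$$

with $C$ independent of $L$. By (12), multiplication by $1/w(x,x)$ has norm at most $2$ on $H^m$ when $\epsilon$ is small. Apply the Cauchy–Schwarz inequality to

$$\int uv\,dx=\iint(\chi_zu)(x)\,\frac{\chi_z(x)v(x)}{w(x,x)}\,dx\,dz,$$

and take the supremum over $\|v\|_{H^m}\le1$. This yields $\int\|\chi_zu\|_{-m}^2dz\ge c_2\|u\|_{-m}^2$, with $c_2>0$ independent of $D$ and $L$.

Now choose $D$ so that $\|P^{NS}\|_m\le c_1c_2/2$, then choose $L$, and finally $\epsilon$. We obtain $R^{NS}[u,u]\ge\frac12c_1c_2\|u\|_{-m}^2$, and strict positive definiteness follows as before. Q.E.D.

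## 7 Appendix 3: Proof of Theorem 2

Write $\hat R(\omega)=g(|\omega|^2)$. For $0<\epsilon<\frac12$, let $\mathcal A_\epsilon$ be the set of smooth real functions $a$ on $\mathbb R^p$ that have bounded derivatives of all orders and satisfy $\|a-1\|_{C^\alpha}<\epsilon$.

In each part we choose a family of kernel matrices depending on one scalar $a$. Removing the factors $|\Sigma(x)|^{1/4}|\Sigma(y)|^{1/4}$ does not affect positive definiteness, and leaves a kernel $F(x-y,\bar a)$. Suppose, for a contradiction, that this kernel is positive definite for all $a\in\mathcal A_\epsilon$.

Let $\varrho$ be a smooth probability density supported close to $1$, and put

$$F_\varrho(h,a)=\int F(h,sa)\varrho(s)\,ds=\int F(h,s)\,\varrho(s/a)\,\frac{ds}{a}.\tag{15}$$

If the support of $\varrho$ is small enough, $F_\varrho(x-y,\bar a)$ is positive definite for all $a\in\mathcal A_{\epsilon/2}$. The last expression in (15) shows that $F_\varrho$ is smooth in $a$. It also shows that the $a$-derivatives inherit the decay of $F$ in $h$ and of $\hat F$ in $\omega$.

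**Proof of Theorem 2(a).** Take $\Sigma=aI$. Then $\hat F_\varrho(\omega,a)=g_\varrho(a|\omega|^2)$, where $g_\varrho(t)=\int g(st)\varrho(s)\,ds$.

Consider any real $G(h,a)$, even in $h$, such that every $\partial_a^j\hat G$ is $O(\langle\omega\rangle^{-2m})$, locally uniformly in $a>0$. We claim that if $G(x-y,\bar a)$ is positive definite for all $a\in\mathcal A_{\epsilon/2}$, then so is $(\partial_a^2G)(x-y,\bar a)$.

Fix $a\in\mathcal A_{\epsilon/2}$ and a real $u\in C_c^\infty$, and put $K_j=(\partial_a^jG)(x-y,\bar a)$. Since $a$ is smooth, Lemma 1 applies with a Hölder exponent above $m$ and gives $\|K_j\|_m<\infty$. Define

$$e_N(x)=\delta\sum_{l=1}^J(2^lN)^{-\alpha}\cos(2^lNx_1),\qquad u_N(x)=\frac{2u(x)}{J\delta}\sum_{l=1}^J(2^lN)^{\alpha}\cos(2^lNx_1).$$

Because $\alpha$ is not an integer, the usual estimate for lacunary series gives $\|e_N\|_{C^\alpha}\le C\delta$, uniformly in $J$ and $N\ge1$. Fix $\delta>0$ so small that $a+2e_N\in\mathcal A_{\epsilon/2}$ for all $J$ and $N$.

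The average of this new field at $x$ and $y$ is $\bar a+e_N(x)+e_N(y)$. Test its kernel against $u_N$ and expand to second order. The function $\partial_a^3G$ is bounded because $2m>p$. For fixed $J$ we have $e_N=O(N^{-\alpha})$ and $u_N=O(N^\alpha)$, so

$$0\le\sum_{i+j\le2}\frac{1}{i!\,j!}K_{i+j}\big[e_N^iu_N,\;e_N^ju_N\big]+O(N^{-\alpha}).\tag{16}$$

Let $N\to\infty$. The product $e_Nu_N$ equals $u$ times a fixed trigonometric polynomial in $Nx_1$ with mean one. Hence $e_Nu_N\to u$ and $e_N^2u_N\to0$ in $H^{-m}$.

The terms of $u_N$ concentrate at widely separated frequencies, and

$$\|\cos(\lambda x_1)u\|_{-m}^2\sim\tfrac12\lambda^{-2m}\|u\|_{L^2}^2\qquad(\lambda\to\infty).$$

Since $\alpha\le m$, it follows that

$$\limsup_{N\to\infty}\|u_N\|_{-m}^2\le\frac{2\|u\|_{L^2}^2}{J\delta^2}.$$

Thus (16) gives $0\le K_2[u,u]+CJ^{-1/2}$, with $C$ independent of $J$. Letting $J\to\infty$ proves the claim.

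Apply the claim repeatedly, starting from $F_\varrho$, and then take $a\equiv1$. The resulting stationary kernels have nonnegative spectral densities, so

$$g_\varrho^{(2k)}(t)\ge0\qquad(t>0,\ k=0,1,2,\ldots).$$

Each $g_\varrho^{(2k)}$ is therefore convex. It also tends to zero at infinity, so it is nonincreasing. Hence $g_\varrho$ is completely monotone.

By Bernstein's theorem, $g_\varrho(t)=\int e^{-st}\mu(ds)$ for a nonnegative measure $\mu$, which has no atom at zero because $g_\varrho$ vanishes at infinity. So $F_\varrho(\cdot,1)$ is a scale mixture of Gaussians. As $\varrho$ concentrates at $1$, these mixtures converge pointwise to $R(|\cdot|)$. Thus $R\in\Phi_\infty$, a contradiction. Q.E.D.

**Proof of Theorem 2(b).** Take $\Sigma=\mathrm{diag}(a,1,\ldots,1)$ and write $x=(x_1,x')$. Since $p\ge2$, we can choose $\omega'\in\mathbb R^{p-1}$ with $|\omega'|=|\omega_0|$. Then

$$\hat F_\varrho\big((\xi,\omega'),a\big)=\phi(a\xi^2),\qquad\phi(t)=\int g(|\omega_0|^2+st)\varrho(s)\,ds .$$

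The function $\phi$ is nonnegative, continuous on $[0,\infty)$ and smooth on $(0,\infty)$. It vanishes at zero but not identically. At the left end of a maximal interval on which $\phi>0$, the function $\log\phi$ tends to $-\infty$, so it cannot be convex on that interval. Hence there is a $t>0$ with

$$\phi(t)>0,\qquad\phi(t)\phi''(t)<\phi'(t)^2 .\tag{17}$$

Put $e(x)=\cos(\sqrt t\,x_1)$ and $a=1+2\delta e$, which belongs to $\mathcal A_{\epsilon/2}$ for small $\delta$. For a real constant $c$, test $F_\varrho(x-y,\bar a)$ against $e^{-i\omega'^Tx'}\{1+c\delta e(x)\}$ restricted to a large cube. Divide by the volume and let the cube grow. Since $F_\varrho=O(\langle h\rangle^{-p-1})$, the boundary contribution vanishes, and we obtain

$$0\le\operatorname*{mean}_{x_1}\int F_\varrho\big(x-y,\,1+\delta e(x)+\delta e(y)\big)\,e^{-i\omega'^T(x'-y')}\{1+c\delta e(x)\}\{1+c\delta e(y)\}\,dy .$$

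Expand in $\delta$. The transform $\hat F_\varrho((0,\omega'),a)$ is zero for all $a$, so any term that lacks a factor $e(x)$, or lacks a factor $e(y)$, contributes nothing. The term $e(x)e(y)\,\partial_a^jF_\varrho(x-y,1)$ contributes $\frac12t^j\phi^{(j)}(t)$. Therefore

$$0\le\frac{\delta^2}{2}\big\{c^2\phi(t)+2ct\phi'(t)+t^2\phi''(t)\big\}+O(\delta^3).$$

For $c=-t\phi'(t)/\phi(t)$, the expression in braces is negative by (17). Taking $\delta$ small gives a contradiction. Q.E.D.
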